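# Minimax Rates for Monotone Regression Utilizing Two External Datasets That Each Omit One Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function of $p$ covariates from an internal sample of size $n$ and two external samples of size $m$ from the same population, each omitting a different single covariate. The function is $s$-Hölder, $s\ge2$, and its partial derivatives in the two omitted covariates are bounded below by a positive constant. The covariate density is unknown and bounded away from zero and infinity. The error is sub-exponential and independent of the covariates, and the modulus of its characteristic function is at least a multiple of $(1+|t|)^{-\beta}$, $\beta>3/2$.

For a known error law we give a risk bound for all $(n,m)$ and a matching lower bound for symmetric gamma errors. For an unknown error law we determine the minimax rate up to a factor $n^{o(1)}$, provided that $m$ is at most polynomial in $n$. When $m$ is a sufficiently large power of $n$, this is the univariate rate $n^{-2s/(2s+1)}$, for every $p$. In contrast, if the error has finite Fisher information, no collection of incomplete datasets lacking such a pair gives a rate faster than $n^{-2s/(2s+p-1)}$.

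## 1 Introduction

A study that measures every relevant covariate is usually small. Larger samples from the same population often exist, but they were collected for other purposes and each lacks something. We call the complete sample internal and the incomplete ones external. For a regression function of $p$ covariates with smoothness $s$, an internal sample of size $n$ gives mean integrated squared error of order $n^{-2s/(2s+p)}$ [14]. This is slow unless $p$ is small, so it matters how much of the burden external data can carry.

Dai and Shao [5] brought external information into kernel regression through moment constraints, allowing one or several external datasets. Their constraints change the asymptotic bias but leave the rate of convergence unchanged. In this paper we ask for the best possible rate with several external datasets, as a function of both the internal and the external sample size.

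For parametric models, constrained estimation was developed in [4] and extended in [10] to several studies with different covariates, using a reference sample. Minimax rates for linear regression with such missingness patterns are given in [13]. The closest nonparametric work is on unlinked monotone regression, where a curve is recovered from separate samples of the covariate and the response by deconvolution and quantile matching [3], [12], [1]. We borrow the idea of deconvolving the response from that literature. In [2], two covariates that are never observed together are identified by assuming that both are increasing functions of one shock, given other observed variables. Here the covariates have a joint density, and their dependence is otherwise unknown.

We assume an additive independent error of ordinary smooth type [6] and a regression function increasing in two covariates, each of which is the only covariate omitted by one external dataset. We replace constraints on means by constraints on characteristic functions. When the error law is known, the resulting rate has four regimes, one of which is governed by the product $nm$. When it is unknown, a second step calibrates the constraints with the internal responses. For $m$ at most polynomial in $n$, and up to a factor $n^{o(1)}$, the necessary and sufficient cost of this calibration is that of a regression on one covariate. Two large external datasets therefore move the curse of dimensionality from $n$ to $m$. A collection with at most one dataset omitting a single covariate cannot do so.

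Section 2 gives the method and the rate for a known error law. Section 3 treats an unknown error law, and Section 4 treats other collections of datasets. The theorems are proved in the Appendix, using the lemmas of Section 6.

## 2 The Use of Two External Datasets

### 2.1 Methodology

Let $U=(U_1,U_2,X)\in[0,1]^p$, $p\ge2$, have density $f$, and let $U_{-k}$ be $U$ without its $k$th coordinate. The model is

$$Y=W+\epsilon,\qquad W=\mu(U),\qquad \epsilon\text{ independent of }U.\tag{1}$$

The internal dataset consists of $n$ copies $(Y^{(i)},U^{(i)})$ of $(Y,U)$. For $k=1,2$, external dataset $k$ consists of $m$ copies of $(Y,U_{-k})$. All observations are independent.

We write $\|\cdot\|$ for the norm of $L^2([0,1]^p)$. For $a=j+\alpha$, with $j$ an integer and $0<\alpha\le1$, the $C^a$ norm is the largest of the supremum norms of the derivatives up to order $j$ and the $\alpha$-Hölder constants of those of order $j$. Fix $s\ge2$, $\beta>3/2$, $C_0\ge2$ and $C_1$. Our conditions are as follows.

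**(A1)** $\mu$ belongs to the class $\mathcal M$ of functions on $\mathbb R^p$ with $|\mu(0)|\le C_0$, $\max_j\|\partial_j\mu\|_{C^{s-1}}\le C_0$, and $\partial_1\mu,\partial_2\mu\ge1/C_0$.

**(A2)** $f$ belongs to the class $\mathcal F$ of densities on $[0,1]^p$ with $1/C_0\le f\le C_0$.

**(A3)** The law $\eta$ of $\epsilon$ belongs to the class $\mathcal N$ of laws with mean zero, $Ee^{|\epsilon|/C_1}\le2$, and characteristic function satisfying $|\phi(t)|\ge C_1^{-1}(1+|t|)^{-\beta}$.

Let $\eta_\beta$ be the symmetric gamma density, with characteristic function $(1+t^2)^{-\beta/2}$. For $\beta=2$ it is the Laplace density. We take $C_1$ so large that $\eta_\beta$ satisfies (A3) with $C_1/2$ in place of $C_1$. Positive constants $c,C$ never depend on sample sizes, bandwidths, or the member of these classes. Put $d=2s+p$.

The method rests on the following observation. Given $(X,W)$, the pair $(U_1,U_2)$ lies on a decreasing curve. Its conditional distribution function therefore equals the lower Fréchet bound, familiar from data combination [11], and is determined by its two margins. Each margin can be learned from one external dataset by deconvolution.

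Let $T=C_0(p+1)$, so that $|W|\le T$, and let $\Xi=\{\pi/(2T)\}\mathbb Z^p$. We write a value of $(U_{-k},W)$ as $(z,x,w)$, and a frequency in $\Xi$ as $\xi=(\xi_z,\xi_x,t)$. External dataset $k$ supplies the summary statistics

$$\widehat c_k(\xi)=\text{the sample mean of }\exp\{\mathrm i\,\xi^\top(U_{-k},Y)\}.$$

For a candidate $(\theta,g)\in\mathcal M\times\mathcal F$, define

$$c_k(\xi;\theta,g)=\int e^{\mathrm i\xi^\top(u_{-k},\theta(u))}g(u)\,du\quad(k=1,2),\qquad c_3(\xi;\theta,g)=\frac1n\sum_{i=1}^ne^{\mathrm i\xi^\top(U^{(i)}_{-1},\theta(U^{(i)}))},$$

and set $\widehat c_3=\widehat c_1$. By (1), the true pair satisfies the constraints

$$E\{c_k(\xi;\mu,f)-\widehat c_k(\xi)/\phi(t)\}=0,\qquad k=1,2,3.$$

The third constraint has the form used in [5]: an internal average must agree with an external summary.

Fix $\gamma\in(0,1)$ and an integer $N\ge(s+p)/\gamma+\beta+1$. For bandwidths $0<b\le1$ and $0\le\lambda\le b$, put $L=b^{-1-\gamma}$ and

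$$\omega_1(\xi)=\omega_2(\xi)=\frac{(1+b^2|\xi|^2)^{-N}}{1+\xi_z^2+\lambda^2t^4},\qquad \omega_3(\xi)=\frac{\lambda^2t^2}{1+b^2t^2}\,\omega_1(\xi).$$

Given complex multipliers $a(t)$, define

$$(\widehat\mu_a,\widehat f_a)\in\arg\min_{(\theta,g)\in\mathcal M\times\mathcal F}\ \sum_{k=1}^3\ \sum_{\xi\in\Xi,\,|\xi|\le L}\omega_k(\xi)\,\big|c_k(\xi;\theta,g)-a(t)\widehat c_k(\xi)\big|^2.\tag{2}$$

If $\lambda=0$, the third term is absent and no internal data are needed. The set $\mathcal M\times\mathcal F$ is compact and metrizable under locally uniform convergence of $\theta$ and weak convergence of $g$. The objective is continuous, so a measurable minimizer exists. When the error law is known we take $a=1/\phi$.

### 2.2 Asymptotic Theory

With negative powers of zero read as $+\infty$, define

$$b_*=\min\Big[\max\big\{m^{-1/(d+2\beta-2)},(nm)^{-1/(2d+2\beta-4)}\big\},\ m^{-1/(d+2\beta-1)}\Big],$$

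$$r(n,m)=\min\{n^{-2s/d},\,b_*^{2s}\}.$$

Let $R_\eta(n,m)=\inf_{\widehat\mu}\sup_{\mathcal M\times\mathcal F}E\|\widehat\mu-\mu\|^2$, where estimators may use $\eta$ and all individual-level data.

**Theorem 2.1.** *Assume (1) and (A1)–(A3). For all $n\ge0$ and $m\ge1$,*

$$\sup_{\eta\in\mathcal N}R_\eta(n,m)\le C\,r(n,m)\qquad\text{and}\qquad R_{\eta_\beta}(n,m)\ge c\,r(n,m).$$

If $m=n^A$, the rate takes the following forms.

| Range of $A$ | $r(n,m)$ |
|---|---|
| $A\le\frac{d+2\beta-2}{d}$ | $n^{-2s/d}$ |
| $\frac{d+2\beta-2}{d}\le A\le\frac{d+2\beta-2}{d-2}$ | $m^{-2s/(d+2\beta-2)}$ |
| $\frac{d+2\beta-2}{d-2}\le A\le\frac{d+2\beta-1}{d-3}$ | $(nm)^{-s/(d+\beta-2)}$ |
| $A\ge\frac{d+2\beta-1}{d-3}$ | $m^{-2s/(d+2\beta-1)}$ |

In the first range the external data do not improve the rate, and in the last the internal data do not. In the two middle ranges the combination is faster than either source alone.

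The product $nm$ has a geometric explanation. Comparing the two external datasets is most effective against errors that vary rapidly along the level curves of $\mu$. The internal covariates help with errors that vary rapidly across those curves and slowly along them. The bandwidth $\lambda$ sets the dividing line.

### 2.3 Bandwidth

For $b\in[b_*,1]$ we use

$$\lambda=0\ \text{ if }\ mb^{d+2\beta-1}\ge1,\qquad \lambda=1/(mb^{d+2\beta-3})\ \text{ otherwise}.\tag{3}$$

In the second case $b$ is at least the maximum in the definition of $b_*$, so

$$b^2<\lambda\le\min(b,\,nb^{d-1}).\tag{4}$$

When $b_*<n^{-1/d}$, the upper bound in Theorem 2.1 is attained by (2) with $b=b_*$. Otherwise it is attained with the internal data alone. In both cases, summary statistics from the external datasets suffice.

## 3 Unknown Error Distribution

### 3.1 Methodology

The error law enters (2) only through the $O(L)$ numbers $a(t)$, although there are of order $L^p$ frequencies. We use this in a two-step procedure.

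Take a minimal $b^sL^{-p/2}$-net of the complex disc of radius $C_1(1+L)^\beta$. Let $\mathcal A$ consist of all multipliers with values in this net, so that $\log|\mathcal A|\le CL\log(2L)$.

In the first step, compute $\widehat\mu_a$ for every $a\in\mathcal A$, using the first half of the internal covariates in $c_3$. In the second step, select the $\widehat\mu_a$ with the smallest residual sum of squares on the other half of the internal dataset. We use $b=\max\{b_*,n^{-1/(2s+1+2\gamma)}\}$ and $\lambda$ from (3).

### 3.2 Asymptotic Theory

Let $R(n,m)=\inf_{\widehat\mu}\sup_{\mathcal M\times\mathcal F\times\mathcal N}E\|\widehat\mu-\mu\|^2$. The regression function, the covariate density and the error law are now all unknown. The following is our main result.

**Theorem 3.1.** *Assume (1) and (A1)–(A3), and fix $\varepsilon>0$ and $A>0$. For all $n\ge2$ and $m\ge1$,*

$$R(n,m)\le C_\varepsilon\big\{r(n,m)+n^{-2s/(2s+1)+\varepsilon}\big\}.$$

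*If also $m\le n^A$, then*

$$R(n,m)\ge c_{\varepsilon,A}\big\{r(n,m)+n^{-2s/(2s+1)-\varepsilon}\big\}.$$

*In particular, if $n^{(2s+p+2\beta-1)/(2s+1)}\le m\le n^A$, then $R(n,m)=n^{-2s/(2s+1)+o(1)}$.*

**Example 3.1** (Laplace errors). Let $s=\beta=2$ and $p=10$. The internal data alone give the rate $n^{-2/7}$. The external data begin to help at $m=n^{8/7}$, and the product regime runs from $m=n^{4/3}$ to $m=n^{17/11}$. At $m=n^{17/5}$ the rate reaches $n^{-4/5+o(1)}$. No higher power of $n$ improves this exponent.

The lower bound uses covariate densities that are uniformly close to one but oscillate. We do not know the rate under an additional smoothness restriction on $f$. Condition (A3) excludes normal errors. Our estimators use the constants in (A1)–(A3), and we make no claim that they can be computed efficiently.

## 4 Other Collections of External Datasets

Suppose now that each external dataset records $(Y,U_S)$ for some proper subset $S$ of $\{1,\dots,p\}$. If two distinct sets have $p-1$ elements, and (A1) holds for the covariates they omit, the preceding upper bounds apply. Without such a pair, the dependence on the dimension cannot be removed.

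**Theorem 4.1.** *Assume (1), (A1) and (A2), with a known error density of finite Fisher information. Suppose that at most one of the distinct sets $S$ has $p-1$ elements. Even if the law of every $(Y,U_S)$ is known exactly, the minimax risk with $n\ge0$ internal observations is at least $c(n+1)^{-2s/(2s+p-1)}$. This remains true if $\mu$ is known to increase in every covariate.*

In Example 3.1, such a collection cannot give a rate faster than $n^{-4/13}$.

## 5 Appendix

### 5.1 Proof of the Upper Bounds in Theorems 2.1 and 3.1

We first show that, for $b\in[b_*,1]$, $\lambda$ as in (3), and nonrandom $a$,

$$E\|\widehat\mu_a-\mu\|^2\le C(b^{2s}+e_a),\qquad e_a=L^p\max_{|t|\le L}|a(t)-1/\phi(t)|^2.\tag{5}$$

Let $S_0$ be the objective in (2) evaluated at $(\mu,f)$, and let $D$ be the distance in Lemma 6.2. By minimality and the triangle inequality, the frequencies $|\xi|\le L$ contribute at most $4S_0$ to $D^2(\widehat\mu_a,\widehat f_a)$. The others contribute at most $Cb^{-2N}L^{p-2N}\le Cb^{2s}$.

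If $\lambda>0$, then (4) gives $nb^p\ge b^{3-2s}\ge1/b$. The exceptional event in Lemma 6.2 therefore has probability at most $Cb^{2s}$. Since the loss is bounded, it remains to bound $ES_0$.

Using $\omega_3\le\omega_1\le1$ and (A3),

$$ES_0\le\frac Cm\sum_\xi\omega_1(\xi)(1+|t|)^{2\beta}+\frac Cn\sum_\xi\omega_3(\xi)+Ce_a,$$

where the middle term is absent if $\lambda=0$. For fixed $t$,

$$\sum_{\xi_z,\xi_x}\omega_1(\xi)\le Cb^{2-p}(1+\lambda t^2)^{-1}(1+b^2t^2)^{p-N}.$$

If $\lambda=0$, the first term is thus at most $Cb^{1-p-2\beta}/m$. If $\lambda>0$, the first two terms are at most $Cb^{3-p-2\beta}/(\lambda m)$ and $C\lambda b^{1-p}/n$. By (3) and (4), each is at most $Cb^{2s}$. This proves (5). Using half of the internal covariates changes only the constant.

For known $\eta$, take $a=1/\phi$ and $b=b_*$.

For unknown $\eta$, some $a\in\mathcal A$ has $e_a\le b^{2s}$. Also $\log|\mathcal A|\le Cb^{-1-2\gamma}\le Cnb^{2s}$. Lemma 6.3, applied conditionally on the first step, bounds the risk by $C\{b_*^{2s}+n^{-2s/(2s+1+2\gamma)}\}$. Choose $\gamma$ small in terms of $\varepsilon$.

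Finally, the restrictions of $\mathcal M$ to the cube have a uniform $\tau$-net of log-cardinality at most $C\tau^{-p/s}$ [16, Theorem 2.7.1]. Lemma 6.3 with $\tau=n^{-s/d}$ gives risk $Cn^{-2s/d}$ from the internal data alone. Use whichever estimator has the smaller bound. ∎

### 5.2 Proof of the Lower Bound in Theorem 2.1 and of Theorem 4.1

Let $\mu_0(u)=\sum_ju_j$, let $e_j$ be the coordinate vectors, and let $b_0$ be a small constant.

For Theorem 2.1, put $b=\min(b_0,n^{-1/d},b_*)$. Use case (a) below if $mb^{d+2\beta-2}\le1$, and case (b) otherwise. For Theorem 4.1, put $b=\min\{b_0,(n+1)^{-1/(d-1)}\}$ and use case (c), labelling the covariates so that a set of size $p-1$, if there is one, omits $u_1$.

| Case | $\Pi u$ | $\ell$ | Perturbed density | Directions $q_1,\dots,q_R$ |
|---|---|---|---|---|
| (a) | $(u_1+u_2,x)$ | $b$ | $1$ | $N$ copies each of $e_1$ and $e_2$ |
| (b) | $(u_1+u_2,x)$ | $mb^{d+2\beta-1}$ | $1+\partial_1\zeta$ | $N$ copies of $e_2$ |
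| (c) | $u_{-1}$ | $1$ | $1+\partial_1\zeta$ | $e_i-e_j$, $2\le i<j\le p$ |

In case (b), the inequality $b\le b_*$ gives $b<\ell\le1$ and $nmb^{2d+2\beta-4}\le1$.

**Step 1: The hypotheses.** Let $\kappa\not\equiv0$ be smooth and supported in $(-0.1,0.1)\times(-1,1)^{p-1}$. For a small constant $c_0$, put

$$\zeta(u)=c_0b^s\kappa(u_1/\ell,\Pi u/b).$$

Adding a *bump* means adding a translate of $\zeta$ to $\mu_0$ and changing the uniform density on its support as in the table.

Put $v_j=4^jbq_j$. A *block* is a family of $2^R$ translates, with offsets $\sum_{j\in I}v_j$, $I\subset\{1,\dots,R\}$. Their supports are disjoint: since $|\Pi q_j|_\infty=1$, the images under $\Pi$ of two offsets are at least $8b/3$ apart. For small $b_0$, the interior of the cube contains at least $c/(\ell b^{p-1})$ disjoint blocks.

Give each block one bit. According to its value, add the bumps with $|I|$ even or those with $|I|$ odd. This parity device is the one in Prouhet's construction of equal power sums.

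The derivatives of order $j$ of the total perturbation are $O(c_0b^{s-j})$. For small $c_0$, every hypothesis therefore satisfies (A1) and (A2), with all first partial derivatives at least $1/2$. Flipping a bit changes $\mu$ on its block by squared norm of order $c_0^2\ell b^{d-1}$.

**Step 2: External data.** Let $\sigma$ be the change in the law of $(U,W)$ caused by the bump with $I=\emptyset$. Let $\tau_v$ translate $(u,w)$ by $(v,\sum_iv_i)$, where the sum is over the coordinates of $v$. Since $\mu_0$ is linear and the supports are disjoint, flipping the bit changes the law of $(U,W)$ by exactly

$$\pm\prod_{j=1}^R(1-\tau_{v_j})\,\sigma.\tag{6}$$

The density of $(U_{-k},W)$ at $(u_{-k},\mu(u))$ is $f(u)/\partial_k\mu(u)$. In cases (b) and (c) this equals one for $k=1$, on a fixed support. The law of $(Y,U_{-1})$ is then the same under all hypotheses.

In case (c), a dataset that records $U_1$ omits two coordinates $i,j\ge2$. Translation along $e_i-e_j$ fixes $(u_S,w)$, so the corresponding margin of (6) is zero. All external laws are therefore identical in case (c).

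It remains to treat $k=1,2$ in case (a) and $k=2$ in case (b). Here the $(u_{-k},w)$-margin of $\sigma$ has density $O(c_0b^s/\ell)$. In case (b) this follows from

$$\frac{1+\partial_1\zeta}{1+\partial_2\zeta}-1=\frac{(\partial_1-\partial_2)\zeta}{1+\partial_2\zeta}.$$

The $w$-sections of its support have length $O(b)$, and they are nonempty on a set of $u_{-k}$ of measure $O(\ell b^{p-2})$.

The $N$ factors in (6) with direction $e_k$ are differences in $w$ alone. At $t\pm3\mathrm i/4$, they multiply the Fourier transform of a section by $O(\min\{b(1+|t|),1\}^N)$. Any other factors produce a bounded number of translates. Every density of $(U_{-k},Y)$ is at least $ce^{-3|y|/2}$, and

$$\int\min\{b(1+|t|),1\}^{2N}(1+|t|)^{-2\beta}dt\le Cb^{2\beta-1}.$$

By Lemma 6.4, the $\chi^2$ divergence between neighbouring hypotheses, for one external observation, is at most

$$C(c_0b^{s+1}/\ell)^2\,b^{2\beta-1}\,\ell b^{p-2}=Cc_0^2b^{d+2\beta-1}/\ell\le Cc_0^2/m.$$

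**Step 3: Internal data.** The error has finite Fisher information; for $\eta_\beta$ see Lemma 6.4. Hence the squared Hellinger distance for one internal observation is at most $C(\|f-f'\|^2+\|\mu-\mu'\|^2)$. For neighbours this is at most $Cc_0^2$ times $b^d$, $\ell b^{d-3}$ and $b^{d-1}$ in cases (a), (b) and (c), respectively. Each of these three quantities, multiplied by $n$, is at most one.

For small $c_0$, the laws of all the data under neighbouring hypotheses are thus within $1/2$ in total variation. Assouad's lemma [15, Theorem 2.12] bounds the risk below by a constant times the number of blocks times the squared separation per block. This product is at least $cb^{2s}$. ∎

### 5.3 Proof of the Lower Bound in Theorem 3.1

Theorem 2.1 supplies the term $r(n,m)$. For the other term we perturb $\mu$ and cancel the effect on the external data by perturbing $\eta$.

It suffices to take $p=2$. For larger $p$, let $X$ be uniform and independent of $(U_1,U_2)$, and add the sum of its coordinates to $\mu$. We may also take $n$ large, because $R(n,m)$ is nonincreasing in both arguments.

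Fix a small $\gamma\in(0,1/8)$ and a large integer $r$. Constants below may depend on both. Define $M$ by $n=M^{2s+1-5\gamma}$, and put

$$\Delta=M^{-s},\qquad J=\lfloor M^{1-4\gamma}\rfloor,\qquad t_j=M+jM^{2\gamma}\quad(1\le j\le J).$$

**Step 1: Filters.** Write $\widehat F(t)=\int e^{\mathrm itw}F(w)dw$. Choose a real $\kappa\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,r-1$. On the strip $|\mathrm{Im}\,t|\le1$,

$$|\widehat\kappa(t)-1|\le C|t|^r,\qquad|\widehat\kappa(t)|\le C(1+|t|)^{-r}.\tag{7}$$

Define

$$K_j(w)=2M^\gamma\kappa(M^\gamma w)\cos(t_jw),\qquad K_0(w)=2M^{1-\gamma}\kappa(M^{1-\gamma}w)\cos(Mw).$$

The jumps of a uniform density at $0$ and $1$ would reveal a change in the error law. We use $K_0$ to remove the frequencies near $M$ from these jumps. Put

$$H(w)=1_{\{w\ge0\}}-\int_{-\infty}^wK_0,\qquad q(w)=H(w)+H(1-w)-H(\infty).$$

Then $q$ vanishes outside $[0,1]$ and is constant on $[1/8,7/8]$. Integration by parts gives $q=1+O(M^{-\gamma})$ on $[0,1]$. Differentiating $q$ gives $|\widehat q(t)|\le2|1-\widehat K_0(t)|/|t|$ for real $t\ne0$.

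By (7), $|1-\widehat K_0(t)|\le CM^{-\gamma r}$ when $\big||t|-M\big|\le2M^{1-2\gamma}$. For all other real $t$, $|\widehat K_j(t)|\le CM^{-\gamma r}$. Hence

$$\|K_j*q\|_{L^2}\le CM^{-\gamma r}\qquad(1\le j\le J).\tag{8}$$

**Step 2: The reference model.** Fix $B\in C_c^\infty((1/4,3/4)^2)$, $B\not\equiv0$. For $\varsigma\in\{-1,1\}^J$ put

$$B_j(u)=B(u)\cos\{t_j(u_1+u_2)\},\qquad F_\varsigma=J^{-1/2}M^{-\gamma}\sum_j\varsigma_jB_j.$$

By the Salem–Zygmund inequality [9, Chapter 6], at least half of all sign vectors satisfy $\sup_w|\sum_j\varsigma_je^{\mathrm ijw}|\le C\sqrt{J\log J}$. A Hamming ball of radius $J/4$ contains at most $2^Je^{-J/8}$ vectors. A greedy choice therefore gives a set $\Omega$ of at least $e^{J/8}/2$ such vectors, with pairwise Hamming distances at least $J/4$.

Since $B$ is smooth, $\int B_jB_l=\frac12\|B\|^21_{\{j=l\}}+O(M^{-2})$. Together with Bernstein's inequality for derivatives of band-limited functions, this gives, for distinct $\varsigma,\varsigma'\in\Omega$ and every multi-index $\nu$,

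$$|\partial^\nu F_\varsigma|\le C_\nu M^{|\nu|-\gamma/2},\qquad\|F_\varsigma-F_{\varsigma'}\|\ge cM^{-\gamma}.\tag{9}$$

Fix $\varsigma^0\in\Omega$. The reference model has $\mu_0=u_1+u_2$, error density $\eta_\beta$, and covariate density

$$f(u)=c_Mq(u_1)q(u_2)+F_{\varsigma^0}(u),$$

where $c_M=1+o(1)$ makes $\int f=1$. Thus $f=1+o(1)$ uniformly on the square.

Put $K_\varsigma=\sum_j\varsigma_j\varsigma_j^0K_j$, and let $*_k$ denote convolution in $u_k$. By (7), for real $t$,

$$|\widehat K_j(\pm t_l+t)-1_{\{j=l\}}|\le CM^{-\gamma r}(1+|t|)^r.$$

The Fourier transform of $B$ decays rapidly, so $\|K_j*_kB_l-1_{\{j=l\}}B_l\|_{L^2}\le CM^{-\gamma r}$. Combining this with (8),

$$\|K_\varsigma*_kf-F_\varsigma\|_{L^2(\mathbb R^2)}\le CM^{2-\gamma r},\qquad k=1,2.\tag{10}$$

**Step 3: Regression functions with prescribed margins.** Fix $\varsigma\in\Omega$, and put $h=\Delta F_\varsigma$ and $G_k=f-\partial_kh$. Both $G_1$ and $G_2$ are probability densities, equal to $1+o(1)$ on the square. With $e=(1,-1)$, let $\vartheta(v)$ be the small solution of

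$$\int_0^{\vartheta(v)}G_1(v+\tau e)\,d\tau=h(v),\tag{11}$$

with $\vartheta=0$ off the support of $h$.

To estimate it, use the variable $Mv$ and put $\iota=M^{1-s-\gamma/2}$. In this variable, $f$ has bounded derivatives of every order on the rescaled square $(1/8,7/8)^2$, and those of $Mh$ are $O(\iota)$. The implicit function theorem bounds all derivatives of $M\vartheta$. Rewriting (11) as $\vartheta=h/\int_0^1G_1(v+\tau\vartheta e)d\tau$ then shows first that they are $O(\iota)$, and next that

$$M\vartheta=Mh/f+O(\iota^2),\tag{12}$$

with the same bound for each rescaled derivative of the remainder. In particular, $v\mapsto v+\vartheta(v)e$ and $\Theta(v)=(v_1,v_2-\vartheta(v))$ are diffeomorphisms of the square.

Differentiating (11) in the direction $e$ gives $G_1(v+\vartheta e)(1+\partial_e\vartheta)=G_2(v)$. So if $V$ has density $G_2$, then $V+\vartheta(V)e$ has density $G_1$.

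Set $U=\Theta(V)$ and $W=V_1+V_2$. Then $W=\mu_\varsigma(U)$ and $U$ has density $f_\varsigma$, where

$$\mu_\varsigma=\mu_0+\vartheta\circ\Theta^{-1},\qquad f_\varsigma\circ\Theta=G_2/(1-\partial_2\vartheta).$$

For both $k$, the density of $(U_{-k},W)$ at $(u_{-k},u_1+u_2)$ is exactly $G_k(u)$.

By (12), the derivatives of order $j$ of $\mu_\varsigma-\mu_0$ are $O(M^{j-s-\gamma/2})$, so $\mu_\varsigma\in\mathcal M$. Also $\mu_\varsigma-\mu_0=h/f+O(M^{1-2s})$. On the support of $h$,

$$f_\varsigma\circ\Theta=f-\partial_2h+f\,\partial_2(h/f)+O(\iota^2)=f-\vartheta\,\partial_2f+O(\iota^2)=f\circ\Theta+O(\iota^2),$$

and elsewhere $f_\varsigma=f$. Since $s\ge2$, these estimates and (9) give $f_\varsigma\in\mathcal F$ and

$$\|f_\varsigma-f\|_\infty+\|\mu_\varsigma-\mu_0\|_\infty\le C\Delta,\qquad\|\mu_\varsigma-\mu_{\varsigma'}\|\ge cM^{-s-\gamma}.\tag{13}$$

**Step 4: Error laws.** Let $\delta_0$ be the unit mass at zero, and put $\rho=\delta_0-\Delta K_\varsigma'$. We have $\int e^{2|w|}\Delta|K_\varsigma'|\le C\Delta JM=o(1)$. Hence $\rho$ has the convolution inverse $\rho^{-1}=\sum_{j\ge0}(\Delta K'_\varsigma)^{*j}$, which has total mass one.

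Put $\eta_\varsigma=\eta_\beta*\rho^{-1}$. By Lemma 6.4, $\eta_\varsigma/\eta_\beta\to1$ uniformly, so $\eta_\varsigma$ is a density. The ratio of the two characteristic functions is $1/\widehat\rho$, which also tends to one uniformly.

The mean of $\eta_\varsigma$ is $-\Delta\widehat K_\varsigma(0)=O(\Delta M^{1-\gamma r})$. Transferring it to $\mu_\varsigma$ gives a model satisfying (A1)–(A3). This leaves the law of the data unchanged and, for large $r$, preserves the separation in (13). We may therefore compute with the uncentred version.

**Step 5: Divergences.** On the lines $t\pm3\mathrm i/4$ we have $|\widehat\rho|\ge1/2$. We also have $|\widehat K_\varsigma|\le C$, by (7) and the spacing of the $t_j$. All densities of observations in the reference model are at least $ce^{-3|y|/2}$.

For an internal observation, fix $u$. The difference from the reference density is $\eta_\beta*\sigma$, where

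$$\widehat\sigma(t)=f_\varsigma(u)e^{\mathrm it\mu_\varsigma(u)}/\widehat\rho(t)-f(u)e^{\mathrm it\mu_0(u)}.$$

By (13), $|\widehat\sigma(t\pm3\mathrm i/4)|\le C\Delta(1+|t|)$. Since $\beta>3/2$, Lemma 6.4 gives $\chi^2\le C\Delta^2$.

For an observation from external dataset $k$, the difference of densities is, up to a bounded shift in $y$,

$$\eta_\varsigma*_k(G_k-\rho*_kf)=\eta_\beta*_k\rho^{-1}*_k\Delta\,\partial_k(K_\varsigma*_kf-F_\varsigma).$$

The function in the last parentheses has bounded support. Lemma 6.4, Plancherel's theorem and (10) give $\chi^2\le CM^{4-2\gamma r}$. As $m\le n^A$, this is at most $1/m$ once $r$ is large enough.

The Kullback–Leibler divergence of the whole experiment from the reference model is therefore at most $Cn\Delta^2+2=o(J)$. Since $\log|\Omega|\ge J/8-1$, Fano's inequality [15, Section 2.7] shows that every test among these hypotheses has average error probability bounded away from zero. By (13),

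$$R(n,m)\ge cM^{-2s-2\gamma}=c\,n^{-(2s+2\gamma)/(2s+1-5\gamma)}.$$

Choose $\gamma$ small in terms of $\varepsilon$. ∎

## 6 Some Lemmas

**Lemma 6.1.** *If two pairs in $\mathcal M\times\mathcal F$ give the same laws of $(U_{-1},W)$ and $(U_{-2},W)$, then their regression functions agree on $[0,1]^p$.*

*Proof.* Condition on $(X,W)=(x,w)$, and let $F_1,F_2$ be the conditional distribution functions of $U_1,U_2$. The event $\{U_1\le a_1,U_2\le a_2\}$ forces $w\le\mu(a_1,a_2,x)$. The event $\{U_1>a_1,U_2>a_2\}$ forces $w>\mu(a_1,a_2,x)$. So at least one of them has conditional probability zero.

The first probability minus the second is $F_1(a_1)+F_2(a_2)-1$. The first is therefore the positive part of this number. This determines the law of $(U,W)$, and hence the continuous function $\mu$ on the cube. ∎

The next lemma is the main analytic step. Testing against a pair of functions that cancel on the graph of a monotone map is an idea from optimal transport duality; see, for example, [8].

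**Lemma 6.2.** *Assume (A1) and (A2). Let $0<b\le1$, $0\le\lambda\le b$, and*

$$D^2(\theta,g)=\sum_{k=1}^3\sum_{\xi\in\Xi}\omega_k(\xi)|c_k(\xi;\theta,g)-c_k(\xi;\mu,f)|^2.$$

*There is an event $\mathcal E$ on which*

$$\|\theta-\mu\|\le C\{b^s+D(\theta,g)\}\qquad\text{for all }(\theta,g)\in\mathcal M\times\mathcal F.$$

*If $\lambda=0$, it is the whole sample space. Otherwise $P(\mathcal E^c)\le Cb^{-p}e^{-cnb^p}$.*

*Proof.* Write $\delta=\theta-\mu$ and $D=D(\theta,g)$. Let $P$ be the law of $U$ and $P_n$ its internal empirical law. We shall choose a small constant $\varepsilon$ and then a small constant $r_0$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, whereas $C$ may. A term $o(1)$ tends to zero uniformly as $r_0\to0$ with $\varepsilon$ fixed.

**Step 1: Reduction to small errors.** We have $\omega_1(\xi)\ge(1+\xi_z^2+t^4)^{-1}(1+|\xi|^2)^{-N}$. With these fixed weights, the terms $k=1,2$ of $D^2$ form a continuous function on the compact set $(\mathcal M\times\mathcal F)^2$. By uniqueness of Fourier coefficients and Lemma 6.1, it is positive whenever $\|\delta\|>0$.

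Thus $\|\delta\|\ge r_0$ implies $D\ge c(r_0)$, and the conclusion holds because $\|\delta\|$ is bounded. It also holds trivially if $b\ge r_0$. Assume from now on that $\|\delta\|<r_0$ and $b<r_0$.

The map $\Lambda(u)=(u_2,x,\mu(u))$ is a diffeomorphism of $\mathbb R^p$. Its first derivatives and those of its inverse are bounded in $C^{s-1}$. Extend $\delta$ from the cube by higher-order reflection [7] and a cutoff. This operation is bounded in both $C^s$ and $L^2$. Composing with $\Lambda^{-1}$ gives a function $h(z,x,w)$, supported in a fixed ball, such that

$$h\circ\Lambda=\delta\text{ on the cube},\qquad\|h\|_{C^s}=O(1),\qquad\|h\|_{L^2}=O(\|\delta\|).$$

By the Arzelà–Ascoli theorem, $\|h\|_{C^{3/2}}=o(1)$.

Define $\chi$ by $\theta(u_1,\chi(u_1,x,w),x)=w$. Its first derivatives are bounded in $C^{s-1}$, and $\partial_1\chi\le-C_0^{-2}$. Let $h_b$ and $\chi_b$ be the convolutions of $h$ and $\chi$, at scale $b$, with a smooth compactly supported kernel that reproduces polynomials of degree $\lceil s\rceil$. Then

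$$\|h_b-h\|_\infty+\|\chi_b-\chi\|_\infty=O(b^s).$$

For small $r_0$, the map $\Gamma(z,x,w)=(\chi_b(z,x,w),x,w)$ is uniformly bi-Lipschitz, and $|\partial^\nu\Gamma|\le C_\nu b^{1-|\nu|}$ for $|\nu|\ge1$.

**Step 2: Test functions.** Call a function $F$ *controlled* if $b^{|\nu|}\|\partial^\nu F\|_{L^2}\le C_\nu\|\delta\|$ for every multi-index $\nu$. By Young's inequality, $h_b$ is controlled. This property is preserved by bounded Fourier multipliers, by $b\partial_j$, by multiplication by functions whose derivatives of order $j$ are at most $C_jb^{-j}$, and by composition with $\Gamma$. Call $F$ *admissible* if $F$, $\partial_zF$ and $\lambda\partial_w^2F$ are controlled.

Solve the damped heat equation $(1+\partial_z-\lambda\partial_w^2)v=h_b$ by Fourier transform, and write

$$h_b=h_1+h_2,\qquad h_1=v+\partial_zv,\qquad h_2=-\lambda\partial_w^2v.$$

Each of $v$, $\partial_zv$ and $h_2$ is obtained from $h_b$ by a multiplier of modulus at most one. So $v$ is admissible, with constants independent of $\varepsilon$. Explicitly,

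$$v(z,x,w)=\int_0^\infty e^{-\tau}\big(e^{\tau\lambda\partial_w^2}h_b\big)(z-\tau,x,w)\,d\tau.$$

The heat kernel satisfies $\|\lambda\partial_w^2e^{\tau\lambda\partial_w^2}F\|_\infty\le C\lambda^{1/4}\tau^{-3/4}\|F\|_{C^{1/2}}$. Applying this to $h_b$ and its first derivatives shows that $h_2$, $h_1$ and their first derivatives are uniformly $o(1)$.

Smooth and cut off $\partial_2\theta\circ\Lambda^{-1}$ to obtain a function $\alpha$, supported in a fixed ball, with $|\alpha\circ\Lambda-\partial_2\theta|\le\varepsilon$ on the cube. Its derivative bounds depend on $\varepsilon$ but not on $b$. Let $\zeta(z)$ be a smooth cutoff equal to one on $[-1,2]$, and set

$$\psi_1=\zeta\int_{-\infty}^z\alpha h_1\,dz'=\zeta\Big\{\alpha v+\int_{-\infty}^z(\alpha-\partial_z\alpha)v\,dz'\Big\},\qquad\psi_2=\psi_1\circ\Gamma.$$

The second expression and $\lambda\le b$ show that $\psi_1$ is admissible.

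The function $\psi_2$ is also admissible. The chain rule gives $\partial_z\psi_2=(\partial_z\psi_1\circ\Gamma)\,\partial_z\chi_b$ and

$$\partial_w^2\psi_2=\partial_w^2\psi_1+2(\partial_w\chi_b)\partial_w\partial_z\psi_1+(\partial_w\chi_b)^2\partial_z^2\psi_1+(\partial_w^2\chi_b)\partial_z\psi_1,$$

with the derivatives of $\psi_1$ evaluated at $\Gamma$. After multiplication by $\lambda\le b$, each term is controlled.

Multiply an admissible function by a fixed cutoff that equals one near $[-T,T]^p$ and is supported in $(-2T,2T)^p$. The product is admissible. By Parseval's identity, its Fourier coefficients $F_\xi$ satisfy

$$\sum_\xi|F_\xi|^2(1+b^2t^2)/\omega_1(\xi)\le C\|\delta\|^2.$$

Put $\Psi(u,w)=\psi_1(u_{-1},w)-\psi_2(u_{-2},w)$ and $\psi_3=-\lambda\partial_wv$. Apply the last bound to $\psi_1$, $\psi_2$ and $v$, noting that $\lambda\partial_w$ multiplies $|F_\xi|$ by $\lambda|t|$. The Cauchy–Schwarz inequality gives

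$$|I_1|+|I_2|\le CD\|\delta\|,\tag{14}$$

where

$$I_1=\int\Psi(u,\mu(u))f(u)\,du-\int\Psi(u,\theta(u))g(u)\,du,$$

$$I_2=P_n\{\psi_3(U_{-1},\theta(U))-\psi_3(U_{-1},\mu(U))\}.$$

**Step 3: The external term.** With $\tau=u_2-\chi_b(u_1,x,w)$ and $|\tau|\le1$, Taylor's theorem gives

$$\Psi(u,w)=\tau\,(\alpha h_1)(u_2,x,w)+o(1)\tau^2.$$

At $w=\theta(u)$ we have $\tau=O(b^s)$. At $w=\mu(u)$, the mean value theorem applied to $\delta(u)=\theta(u)-\theta(u_1,\chi,x)$ gives

$$\tau=\{1+o(1)\}\,\delta(u)/\partial_2\theta(u)+O(b^s).$$

In both integrals defining $I_1$, the point $(u_2,x,w)$ has a bounded density. Hence

$$|I_1-P(\delta\cdot h_1\circ\Lambda)|\le\mathcal R,\tag{15}$$

where $\mathcal R$ denotes a quantity of the form $\{O(\varepsilon)+o(1)\}\|\delta\|^2+Cb^s\|\delta\|+Cb^{2s}$.

**Step 4: The internal term.** If $\lambda=0$, then $I_2=0$ and $h_2=0$. Otherwise, partition the cube into congruent subcubes $Q$ of side between $\varepsilon b/2$ and $\varepsilon b$. Let $\mathcal E$ be the event that $|P_n(Q)-P(Q)|\le\varepsilon P(Q)$ for every $Q$. The binomial Chernoff bound gives the stated probability.

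On $\mathcal E$, every Lipschitz function $F$ satisfies

$$|(P_n-P)F|\le O(\varepsilon)\sum_QP(Q)\sup_Q(|F|+b|\nabla F|).$$

For $G\in\{h_b,h_2\}$, apply the Sobolev inequality on a ball $B_Q\supset\Lambda(Q)$ whose radius is a fixed multiple of $b$:

$$\sup_{\Lambda(Q)}(|G|+b|\nabla G|)^2\le O(b^{-p})\sum_{|\nu|\le p+1}b^{2|\nu|}\int_{B_Q}|\partial^\nu G|^2.$$

Moreover $\sum_QP(Q)1_{B_Q}=O(b^p)$. For $G,G'\in\{h_b,h_2\}$, it follows that

$$|(P_n-P)\{(GG')\circ\Lambda\}|=O(\varepsilon)\|\delta\|^2.$$

Taylor's theorem gives $I_2=P_n(\delta\cdot h_2\circ\Lambda)+o(1)P_n\delta^2$. Since $\delta=h_b\circ\Lambda+O(b^s)$, we obtain

$$|I_2-P(\delta\cdot h_2\circ\Lambda)|\le\mathcal R.\tag{16}$$

**Step 5: Conclusion.** We have $h_1+h_2=h_b$ and $P(\delta\cdot h_b\circ\Lambda)\ge C_0^{-1}\|\delta\|^2-Cb^s\|\delta\|$. Combine (14)–(16). Choose $\varepsilon$, and then $r_0$, so small that the multiples of $\|\delta\|^2$ in $\mathcal R$ are absorbed. This gives $\|\delta\|^2\le C(D+b^s)\|\delta\|+Cb^{2s}$, which implies the assertion. ∎

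The last two lemmas are standard calculations.

**Lemma 6.3.** *Assume (1) and (A1)–(A3). Let $\widehat\theta$ minimize the residual sum of squares of $n$ internal observations over fixed $\theta_1,\dots,\theta_J\in\mathcal M$. Then*

$$E\|\widehat\theta-\mu\|^2\le C\Big\{\min_j\|\theta_j-\mu\|^2+\frac{\log J}n\Big\}.$$

*Proof.* Put $\delta_j=\theta_j-\mu$ and $\ell_j=\delta_j^2-2\epsilon\delta_j$. The functions $\delta_j$ are bounded on the cube and $\epsilon$ is sub-exponential. So, for a small constant $\tau>0$,

$$Ee^{-\tau\ell_j}\le1-\tau P\delta_j^2+C\tau^2P\delta_j^2\le e^{-\tau P\delta_j^2/2}.$$

Jensen's inequality gives $E\max_j(\frac12P\delta_j^2-P_n\ell_j)\le\log J/(\tau n)$. Since $\widehat\theta$ minimizes $P_n\ell_j$, we obtain $\frac12EP(\widehat\theta-\mu)^2\le\min_jP\delta_j^2+\log J/(\tau n)$. Now use (A2). ∎

**Lemma 6.4.** *For $\beta>3/2$, the density $\eta_\beta$ has finite Fisher information and satisfies $\eta_\beta(y)\ge ce^{-3|y|/2}$ and $\eta_\beta(y-w)\le Ce^{2|w|}\eta_\beta(y)$. For a signed measure $\sigma$ with $\int e^{|w|}d|\sigma|<\infty$,*

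$$\int(\eta_\beta*\sigma)^2(y)\,e^{3|y|/2}dy\le C\sum_\pm\int|\widehat\sigma(t\pm3\mathrm i/4)|^2(1+|t|)^{-2\beta}dt.$$

*Proof.* The density $\eta_\beta$ is that of the difference of two independent gamma variables of shape $\beta/2$. It is continuous and positive, and the convolution formula gives $\eta_\beta(y)\asymp(1+|y|)^{\beta/2-1}e^{-|y|}$. The two pointwise bounds follow.

For the display, apply Plancherel's theorem to $e^{\pm3y/4}(\eta_\beta*\sigma)(y)$ and use $|1+(t\pm3\mathrm i/4)^2|\ge t^2+7/16$. The same calculation gives $\int(\eta_\beta')^2e^{3|y|/2}dy<\infty$ when $\beta>3/2$, so the Fisher information is finite. ∎

## References

[1] Fadoua Balabdaoui, Charles R. Doss, and Cécile Durot. Unlinked monotone regression. *Journal of Machine Learning Research*, 22, 2021.

[2] Minji Bang, Wayne Gao, Andrew Postlewaite, and Holger Sieg. Using monotonicity restrictions to identify models with partially latent covariates. arXiv:2101.05847, 2021.

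[3] Alexandra Carpentier and Teresa Schlüter. Learning relationships between data obtained independently. In *Artificial Intelligence and Statistics*, 2016.

[4] Nilanjan Chatterjee, Yi-Hau Chen, Paige Maas, and Raymond J. Carroll. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association*, 111(513):107–117, 2016.

[5] Chi-Shian Dai and Jun Shao. Kernel regression utilizing external information as constraints. Manuscript.

[6] Jianqing Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3):1257–1272, 1991.

[7] Magnus R. Hestenes. Extension of the range of a differentiable function. *Duke Mathematical Journal*, 8:183–192, 1941.

[8] Jan-Christian Hütter and Philippe Rigollet. Minimax estimation of smooth optimal transport maps. *The Annals of Statistics*, 49(2):1166–1194, 2021.

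[9] Jean-Pierre Kahane. *Some Random Series of Functions*. Cambridge University Press, second edition, 1985.

[10] Prosenjit Kundu, Runlong Tang, and Nilanjan Chatterjee. Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika*, 106(3):567–585, 2019.

[11] Geert Ridder and Robert Moffitt. The econometrics of data combination. In *Handbook of Econometrics*, volume 6B. Elsevier, 2007.

[12] Philippe Rigollet and Jonathan Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8(4):691–717, 2019.

[13] Benedict M. Risebrow and Thomas B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

[14] Charles J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10(4):1040–1053, 1982.

[15] Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

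[16] Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
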